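# Approximate Histogram Maintenance in Near-Optimal Space with Polylogarithmic Update Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An integer vector $\mathbf A$ of length $N$, with entries bounded by $M$, is presented as a stream of increments and decrements. For each fixed $p\in[1,2]$ we give a linear sketch of $\tilde O(B/\epsilon^2)$ bits, where $\tilde O$ hides factors polylogarithmic in $NM/\epsilon$. On any fixed stream, with probability $3/4$, the sketch yields a $B$-bucket histogram whose $\ell_p$ error is at most $1+\epsilon$ times the optimum. An update takes time $\tilde O(1)$, even if it changes a whole interval. Reconstruction takes time $\tilde O(B\epsilon^{-2}\min\{B,\epsilon^{-2}\})$ and space $\tilde O(B/\epsilon^2)$. We also show that $\Omega(B/\epsilon^2)$ bits are necessary when $B\ge2$, $\epsilon$ is small, and $N$ and $M$ exceed fixed polynomials in $B/\epsilon$. The algorithm halves the signal repeatedly at random, approximates each subsample in $\ell_2$, and combines the approximations so that their errors cancel.

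## 1. INTRODUCTION

A histogram summarizes a long array by a few constant pieces. Database systems and network monitors keep such summaries for data that changes constantly and is too large to store. Three resources then matter: the memory, the time spent on each change, and the time needed to produce the summary.

Formally, a *$B$-bucket histogram* $\mathbf H$ consists of a partition of $[0,N)$ into at most $B$ intervals and one value for each interval. The boundaries between the intervals are its *breakpoints*. The signal $\mathbf A$ starts at zero, and an *update* adds an integer of either sign to one coordinate. A *query* asks for a $B$-bucket histogram with

$$\|\mathbf A-\mathbf H\|_p\le(1+\epsilon)\|\mathbf A-\mathbf H_{\rm opt}\|_p,$$

where $\mathbf H_{\rm opt}$ is the best $B$-bucket histogram.

Gilbert, Guha, Indyk, Kotidis, Muthukrishnan and Strauss [7] solved this problem for $p\in\{1,2\}$. They bound each of the three resources by an unspecified polynomial in $B$, $1/\epsilon$, $\log N$ and $\log\|\mathbf A\|$. We determine the space and the update time up to polylogarithmic factors.

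### 1.1 Our Results

Fix $p\in[1,2]$. Assume that $|\mathbf A_i|\le M$ at all times and that the stream does not depend on the algorithm's random choices. We prove the following.

- A linear sketch of $\tilde O(B/\epsilon^2)$ bits answers a query with probability $3/4$. It processes an update to a point or an interval in time $\tilde O(1)$. Reconstruction uses time $\tilde O(B\epsilon^{-2}\min\{B,\epsilon^{-2}\})$ and space $\tilde O(B/\epsilon^2)$ (Theorem 13).
- Every one-pass algorithm needs $\Omega(B/\epsilon^2)$ bits, even without deletions. This holds for $B\ge2$, small $\epsilon$, $N\ge CB^2/\epsilon^6$ and $M\ge CB/\epsilon$, where $C$ depends only on $p$ (Theorem 15).

Thus the update time has no polynomial dependence on $B$ or $1/\epsilon$, and the space and reconstruction time are both nearly linear in $B$. We do not claim that the reconstruction time is optimal in $\epsilon$, and we have not optimized the logarithmic factors.

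### 1.2 Previous Work

The closest work is [7]. Its algorithm uses range-summable stable random variables, and it states space lower bounds of $\Omega(B\log N)$ and roughly $1/\epsilon$.

If time is ignored, stable sketches [10] and a union bound over histograms already give $\tilde O(B/\epsilon^2)$ measurements; see [17] for this approach under $\ell_2$. An update then touches every measurement, and the direct way to decode is exhaustive search.

For $\ell_2$, Cormode, Garofalakis and Sacharidis [6] obtained fast updates for wavelet summaries by sketching in the wavelet domain. Section 2 combines their idea with modern heavy-hitter sketches [4, 13], which is routine. The difficult case is $p<2$, and especially $\ell_1$, where Parseval's identity is unavailable. To our knowledge, no earlier $\ell_1$ algorithm combines space $\tilde O(B/\epsilon^2)$ with either polylogarithmic update time or reconstruction time polynomial in $B$, $1/\epsilon$ and $\log N$.

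Other work treats weighted errors [14], errors measured on the support [5], and recovery of two-dimensional histograms [9]. When the signal is stored, approximation schemes are given in [8, 16], with running times that contain a term cubic in $B$. For $k$-sparse recovery with $k$-sparse output, Price and Woodruff [15] proved that the number of measurements is about $k/\epsilon^p$ for $p\in\{1,2\}$. Our lower bound shows that histograms require $B/\epsilon^2$ even at $p=1$.

We borrow several techniques.

- Running heavy-hitter sketches on nested samples is due to Indyk and Woodruff [11].
- Identity (2) below is the recursive-sketch identity of Braverman and Ostrovsky [3]. We apply it with the pairwise halving familiar from quantile summaries [1].
- Woodruff, Xie and Zhou [18] recently used a related telescoping to remove bias in norm estimation.
- Section 4 uses geometric rounding in the spirit of [8], and Lagrangian search with path splicing in the spirit of [2].
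- The lower bound adapts the indexing argument of [15] and the majority reduction of [12].

### 1.3 Technical Overview

A natural plan for $\ell_1$ is to sample about $B/\epsilon^2$ coordinates of the residual and fit a histogram to them. However, a sketch returns each sample with noise. The noise biases a nonlinear cost, and making it negligible multiplies the space by another power of $1/\epsilon$.

We instead keep one random entry from each pair of neighbours, and repeat this $\log N$ times. A subsample of a histogram is again a histogram. Each subsample of $\mathbf A$ can therefore be approximated in $\ell_2$ from a sketch of its Haar coefficients (Section 2). No range-summable random variables are needed.

The cost of a bucket is a telescoping sum over the subsamples, in which every entry carries a random sign. That sign is independent of the approximation to the entry, so the approximation errors cancel, and an $\ell_2$ guarantee is what bounds their sum. For $p>1$ we must also stop the sum at the scale of the bucket and control rare large samples. The result is an estimator for the costs of all buckets at once (Section 3).

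Section 4 finds a good histogram using only this estimator. Section 5 proves the lower bound.

### 1.4 Notation

We assume that $B\le N=2^n$ and that $1/\epsilon$ is a sufficiently large power of two. Let $L=\lceil\log_2(NM/\epsilon)\rceil$. The notation $\tilde O$ hides powers of $L$. The constant $p$ is supplied to $O(L)$ bits. A *dyadic interval* has the form $[i2^j,(i+1)2^j)$, and $\mathcal D_j$ is the set of those of length $2^j$. For a vector $x$, we obtain $x_{-k}$ by zeroing its $k$ largest entries in absolute value.

Let $\Gamma$ be the set of multiples of $\epsilon/N$ in $[-M,M]$. In Sections 3 and 4, bucket values lie in $\Gamma$. Put

$$\mathrm{cost}(I,c)=\sum_{i\in I}|\mathbf A_i-c|^p,\qquad \mathrm{cost}(I)=\min_{c\in\Gamma}\mathrm{cost}(I,c),$$

and let $\mu_I$ attain the minimum. Write $\mathrm{cost}(\mathbf H)=\|\mathbf A-\mathbf H\|_p^p$, and $\mathrm{cost}_I(\mathbf H)$ for the part of this sum over $I$. Let $\mathbf H^*$ be a cheapest $B$-bucket histogram with values in $\Gamma$, and let

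$$Z=\max\{1,\mathrm{cost}(\mathbf H^*)\}.$$

We often use the inequality $|x+y|^p\le2|x|^p+2|y|^p$.

## 2. ARRAY SKETCHES

We start from the following published result. The list comes from ExpanderSketch [13] and the estimates from CountSketch [4].

**LEMMA 1 ([4, 13]).** *For every $k$ there is a randomized linear sketch, of size $\tilde O(k)$ and update time $\tilde O(1)$, for an integer vector $x$ of length at most $N$ with entries bounded by $\mathrm{poly}(NM)$. With probability $1-1/(100L)$ it returns, in time $\tilde O(k)$, a list of $O(k)$ indices that contains every $i$ with $|x_i|>\|x_{-k}\|_2/\sqrt k$. It also returns integer estimates of the listed coordinates, each within $\|x_{-k}\|_2/\sqrt k$.*

Let $\hat x$ consist of these estimates, with zeros off the list. Only $O(k)$ coordinates are listed or among the $k$ largest, so

$$\|x-\hat x\|_\infty\le\|x_{-k}\|_2/\sqrt k,\qquad \|x-\hat x\|_2=O(\|x_{-k}\|_2).\tag{1}$$

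**LEMMA 2.** *Let $m\ge B$. Let $a$ be an integer array with entries bounded by $M$, whose length is a power of two and at most $N$. There is a linear sketch of $a$ of size $\tilde O(m)$ that supports interval updates in time $\tilde O(1)$. With probability $1-1/(100L)$ it returns, in time $\tilde O(m)$, a histogram $\hat a$ with $\tilde O(m)$ buckets such that*

$$\|a-\hat a\|_u=O(m^{1/u-1/p})\,\|a-h\|_p$$

*for every $B$-bucket histogram $h$ and every $u\in[2,\infty]$. The values of $\hat a$ are multiples of $N^{-2}$ bounded by $\mathrm{poly}(NM)$.*

PROOF. Let $x$ be the vector of orthonormal Haar coefficients of $a$, each multiplied by $1$ or $\sqrt2$ so that it becomes a multiple of $1/N$. Apply Lemma 1 to $Nx$ with $k=3m(n+1)$. An interval update changes $O(n)$ coefficients. Let $\hat a$ be the array corresponding to $\hat x$. Each wavelet contributes at most three breakpoints, so $\hat a$ can be listed in time $\tilde O(m)$.

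Let $r=a-h$. The array $a-r_{-m}$ is $h$ plus $m$ spikes. It has at most $3m$ buckets, and hence at most $k$ nonzero Haar coefficients. Since $\|r_{-m}\|_\infty\le m^{-1/p}\|r\|_p$,

$$\|x_{-k}\|_2\le\sqrt2\,\|r_{-m}\|_2\le\sqrt2\,m^{1/2-1/p}\|r\|_p .$$

The case $u=2$ now follows from (1) and Parseval's identity. Each position meets one wavelet of each length $2^s$, whose height is $2^{-s/2}$, and the constant basis vector. Thus $\|a-\hat a\|_\infty=O(\|x-\hat x\|_\infty)$, and (1) gives the case $u=\infty$. The other cases follow from $\|e\|_u\le\|e\|_2^{2/u}\|e\|_\infty^{1-2/u}$. □

## 3. ESTIMATING THE COST OF EVERY BUCKET

Fix $\eta=\epsilon/(C_1L)$ and $m=\lceil C_2BL^7/\eta^2\rceil=\tilde O(B/\epsilon^2)$, for sufficiently large constants $C_1$ and $C_2$.

### 3.1 The Halving Sketch

*Definition 1.* Each dyadic interval of length at least 2 selects one of its halves by a fair coin. Coins for intervals of the same length are $O(L)$-wise independent, and coins for different lengths are independent. The *representative* of a dyadic interval $K$ is the point reached by following the selections down from $K$.

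For $0\le j\le n$, let $a^j$ be the array indexed by $\mathcal D_j$ in which $a^j_K$ is the value of $\mathbf A$ at the representative of $K$. The *halving sketch* consists of an independent sketch from Lemma 2 for each $a^j$. We write $\hat a^j$ for its output and $e^j=a^j-\hat a^j$.

The coins are generated by polynomial hash functions, so they take $\tilde O(1)$ space and time. An interval update to $\mathbf A$ is an interval update to each $a^j$, whose ends are found by computing two representatives. The halving sketch therefore has size $\tilde O(m)$ and update time $\tilde O(1)$.

For $J\in\mathcal D_s$ and $j\le s$, define

$$F_j(J,c)=2^j\sum_{K\in\mathcal D_j,\,K\subseteq J}|a^j_K-c|^p .$$

Each representative is uniform in its interval, so $\mathbb E F_j(J,c)=F_0(J,c)=\mathrm{cost}(J,c)$. Put $\sigma_K=-1$ if $K$ is selected by its parent, and $\sigma_K=1$ otherwise. Summing the differences $F_j-F_{j+1}$ gives

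$$\mathrm{cost}(J,c)=2^s|a^s_J-c|^p+\sum_{j<s}2^j\sum_{K\in\mathcal D_j,\,K\subseteq J}\sigma_K|a^j_K-c|^p .\tag{2}$$

*Definition 2.* For dyadic $J$, let $\mathrm{est}(J,c)$ be the right side of (2) with every $a^j$ replaced by $\hat a^j$. For a general interval $I$, let $\mathrm{est}(I,c)$ be the sum of the estimates for the at most $2n$ maximal dyadic intervals in $I$. For a histogram $\mathbf H$, let $\mathrm{est}(\mathbf H)$ be the sum of the estimates for its buckets and their values.

**LEMMA 3.** *Given the $\hat a^j$, after $\tilde O(m)$ preprocessing time and space, any $\mathrm{est}(I,c)$ can be computed to within $\eta/(2B)$ in time $\tilde O(1)$.*

PROOF. Siblings have opposite signs, so their terms cancel unless $\hat a^j$ has a breakpoint between them. Only $\tilde O(m)$ terms remain, each of the form $\omega|y-c|^p$. Attach each term to the parent of the two siblings. Then $\mathrm{est}(J,c)$ is $2^s|\hat a^s_J-c|^p$ plus the terms attached to subintervals of $J$. For every dyadic $J$ that has such terms, store them sorted by $y$, with prefix sums of $\omega y^d$ for all $d\le O(L)$. Each term is stored at most $n$ times.

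The nonzero differences $y-c$ lie in $O(L)$ ranges of the form $\pm[2^i,2^{i+1})$. On each range, the Taylor series of $|x|^p$ about the midpoint converges geometrically with ratio $1/3$. So $O(L)$ terms give any precision $2^{-O(L)}$. The sum of the Taylor polynomial over a range is obtained from two binary searches and the prefix sums, using numbers of $\mathrm{poly}(L)$ bits. □

### 3.2 The Error Bound

For $J\in\mathcal D_s$ and $j\le s$, put

$$\Delta_K=|a^j_K-c|^p-|\hat a^j_K-c|^p,\qquad V_j(J,c)=2^j\Big(\sum_{K\in\mathcal D_j,\,K\subseteq J}\Delta_K^2\Big)^{1/2}.$$

**LEMMA 4.** *With probability $0.99$, for all $s$, all $J\in\mathcal D_s$ and all $c\in\Gamma$,*

$$|\mathrm{est}(J,c)-\mathrm{cost}(J,c)|\le O(\sqrt L)\sum_{j\le s}V_j(J,c).$$

PROOF. The first term of (2) contributes exactly $V_s(J,c)$ in absolute value. Fix $j<s$ and condition on $a^j$ and $\hat a^j$. These are independent of the coins of the intervals in $\mathcal D_{j+1}$.

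Group siblings together. The error $2^j\sum_K\sigma_K\Delta_K$ is then a sum of $t$-wise independent fair signs, with $t=O(L)$ even, whose coefficients have Euclidean norm at most $\sqrt2V_j$. By Khintchine's inequality its $t$-th moment is at most $(2t)^{t/2}V_j^t$. It therefore exceeds $2\sqrt{2t}\,V_j$ in absolute value with probability at most $2^{-t}$. A union bound over the $2^{O(L)}$ triples $(J,j,c)$ completes the proof. □

To bound $V_j$ we need to control the sampled costs $F_j$. Let $r^j$ be the subsample of $\mathbf A-\mathbf H^*$ at the representatives of $\mathcal D_j$, and put

$$Y_j(J)=2^j\sum_{K\in\mathcal D_j,\,K\subseteq J}|r^j_K|^p,\qquad Y=\sum_jY_j([0,N)).$$

**LEMMA 5.** *With probability $0.9$, both of the following hold.*

1. *$Y\le20LZ$.*
2. *There are numbers $\rho_J\ge1$, with $\sum_J(\rho_J-1)\le20BL^2$ over all dyadic $J$, such that for all $J$, $j$ and $c\in\Gamma$,*

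$$F_j(J,c)\le8\rho_J\big(\mathrm{cost}(J,c)+Y_j(J)+\mathrm{cost}_J(\mathbf H^*)\big).$$

PROOF. Since $\mathbb EY\le LZ$, the first statement fails with probability at most $1/20$.

If $\mathbf H^*$ has a constant value $h$ on $J$, put $\rho_J=1$. Then

$$F_j(J,c)\le2Y_j(J)+2|J||h-c|^p,\qquad |J||h-c|^p\le2\,\mathrm{cost}(J,c)+2\,\mathrm{cost}_J(\mathbf H^*),$$

which gives the claim for $J$.

There are at most $Bn$ other dyadic intervals. For these put

$$\rho_J=1+\sum_jF_j(J,\mu_J)/\mathrm{cost}(J),$$

reading $0/0$ as $0$. Each summand has expectation at most 1. By Markov's inequality, the bound on $\sum_J(\rho_J-1)$ fails with probability at most $1/20$. Finally, $|J||\mu_J-c|^p\le4\,\mathrm{cost}(J,c)$, so

$$F_j(J,c)\le2F_j(J,\mu_J)+8\,\mathrm{cost}(J,c)\le8\rho_J\,\mathrm{cost}(J,c).\qquad\square$$

**THEOREM 6.** *With probability at least $3/4$, the following holds simultaneously for all families of at most $B$ disjoint intervals $I_i$ and all values $c_i\in\Gamma$:*

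$$\sum_i|\mathrm{est}(I_i,c_i)-\mathrm{cost}(I_i,c_i)|\le\eta\Big(Z+\sum_i\mathrm{cost}(I_i,c_i)\Big).$$

*It remains true for the estimates as computed in Lemma 3.*

PROOF. Assume the events of Lemmas 4 and 5, and that of Lemma 2 at every level. Together they have probability at least $0.88$. A subsample of $\mathbf H^*$ is a $B$-bucket histogram, so Lemma 2 gives

$$2^{j/p}\|e^j\|_u=O(m^{1/u-1/p})\,Y^{1/p}\qquad(2\le u\le\infty).\tag{3}$$

Split the $I_i$ into a family $\mathcal J$ of at most $2nB$ disjoint dyadic intervals $J$, with inherited values $c_J$. Let $S=\sum_i\mathrm{cost}(I_i,c_i)$. Fix $j$, and consider only the $J\in\mathcal J$ of length at least $2^j$. Write $e_J$ for the restriction of $e^j$ to $J$.

By the mean value theorem and the subadditivity of $x^{p-1}$,

$$|\Delta_K|\le2|e^j_K|\,|a^j_K-c|^{p-1}+2|e^j_K|^p .$$

Define $q\in[2,\infty]$ by $1/q=1/p-1/2$. The triangle inequality and Hölder's inequality give

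$$V_j(J,c_J)\le2x_J\,F_j(J,c_J)^{1-1/p}+2\cdot2^j\|e_J\|_{2p}^p,\qquad\text{where }x_J=2^{j/p}\|e_J\|_q .\tag{4}$$

When $p=1$, factors with exponent zero are read as 1.

Consider the second terms in (4). By Cauchy–Schwarz and (3) with $u=2p$, their sum is at most

$$2\sqrt{|\mathcal J|}\;2^j\|e^j\|_{2p}^p=O\big(\sqrt{BL/m}\big)\,Y .$$

Now consider the first terms. Let $W_J=\mathrm{cost}(J,c_J)+Y_j(J)+\mathrm{cost}_J(\mathbf H^*)$, so that $\sum_JW_J\le S+Y+Z$. Apply Lemma 5, and then Hölder's inequality with $\frac1q+\frac12+(1-\frac1p)=1$:

$$\sum_Jx_JF_j(J,c_J)^{1-1/p}\le8\,\|x\|_q\Big(\sum_J\rho_J^{2-2/p}\Big)^{1/2}\Big(\sum_JW_J\Big)^{1-1/p}.$$

By (3) with $u=q$, we have $\|x\|_q=O(m^{-1/2})Y^{1/p}$. Since $p\le2$ and $\rho_J\ge1$,

$$\sum_J\rho_J^{2-2/p}\le\sum_J\rho_J=O(BL^2).$$

Using $Y\le20LZ$ in both bounds, we obtain

$$\sum_JV_j(J,c_J)=O\big(L^2\sqrt{B/m}\big)(S+Z).$$

Sum over $j$ and apply Lemma 4. The total error is $O(L^{7/2}\sqrt{B/m})(S+Z)$, which is at most $\frac\eta2(S+Z)$ by the choice of $m$. The numerical errors of Lemma 3 add at most $\eta/2\le\eta Z/2$. □

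## 4. A $(1+\epsilon)$-APPROXIMATE HISTOGRAM

We now condition on the events used in Theorem 6. The construction is deterministic, and $\mathrm{est}$ denotes the computed estimate.

### 4.1 Fitting One Bucket

The estimate need not be convex in $c$, but it is close enough to a convex function to be minimized quickly.

**LEMMA 7.** *Given an interval $I$, in time $\tilde O(1)$ we can compute $c(I)\in\Gamma$ and $w(I)\ge0$ such that*

$$\mathrm{cost}(I,c(I))\le(1+\epsilon)w(I)+\beta(I),\qquad w(I)\le(1+\epsilon)\,\mathrm{cost}(I)+\beta(I).$$

*Here $\beta\ge0$, and the sum of $\beta$ over any $k$ disjoint intervals is at most $(k/B+1)\epsilon Z/4$.*

PROOF. Let $f=\mathrm{cost}(I,\cdot)$ and $g=\mathrm{est}(I,\cdot)$. Let $\nu(I)$ be the least $\nu\ge0$ such that $|g-f|\le\eta f+\nu$ on $\Gamma$. By Theorem 6, the sum of $\nu$ over any $B$ or fewer disjoint intervals is at most $\eta Z$.

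Number the points of $\Gamma$ consecutively and perform a ternary search. Given a range $[l,r]$ with $r-l\ge3$, put $d=\lfloor(r-l)/3\rfloor$, $u=l+d$ and $v=r-d$. Keep $[l,v]$ if $g(u)\le g(v)$, and keep $[u,r]$ otherwise.

Suppose that $g(u)\le g(v)$ and that a minimizer $x$ of $f$ on $[l,r]$ is discarded. The other case is symmetric. We have $x-v\le v-u$, so convexity gives $f(v)-f(x)\le f(u)-f(v)$. From $g(u)\le g(v)$ we get

$$f(u)-f(v)\le3\eta f(v)+3\nu.$$

Hence $f(v)\le(1+4\eta)f(x)+4\nu$.

After $O(L)$ steps at most three points remain. Let $c(I)$ minimize $g$ among them. Then

$$f(c(I))\le(1+O(L\eta))\,\mathrm{cost}(I)+O(L)\,\nu.$$

Put $w(I)=\max\{0,g(c(I))\}$ and $\beta=O(L)\,\nu$. Both inequalities follow when $C_1$ is large. For the sum of $\beta$, divide the $k$ intervals into groups of at most $B$. □

### 4.2 Jumps and Paths

Until Section 4.4 we assume that we know a number $\Lambda$ with $Z\le\Lambda<2Z$. Put $\tau=\epsilon\Lambda/B$. Let $T$ consist of the integers $\lceil(1+\epsilon)^i\rceil$, $i\ge0$, up to a bound $\mathrm{poly}(NM/\epsilon)$ exceeding every $w(I)/\tau$. Then $|T|=\tilde O(1/\epsilon)$.

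*Definition 3.* Let $X\subseteq\{0,\dots,N\}$ contain $0$ and $N$, and put $w(\emptyset)=0$. For $a\in X$ and $t\in T$, $\mathrm{jump}(a,t)$ is a point $b\in X$ with $b\ge a$ and $w([a,b))\le t\tau$, such that either $b=N$ or $w([a,b^+))>t\tau$. Here $b^+$ is the successor of $b$ in $X$. Bisection finds such a point in time $\tilde O(1)$, whether or not $w$ is monotone.

The *price* of the jump is $(t+1)\tau$. A *path* is a sequence of jumps with $b>a$ leading from $0$ to $N$, and its price is the sum of their prices. We identify a path with the histogram whose buckets are its jumps $I$, with values $c(I)$.

**LEMMA 8.**

1. *Every path $P$ satisfies $\mathrm{cost}(P)\le(1+\epsilon)\,\mathrm{price}(P)+\epsilon\Lambda$.*
2. *Let $\mathbf G$ have buckets $I_1,\dots,I_k$ with breakpoints in $X$. There are $t_1,\dots,t_k\in T$ such that $\mathrm{jump}(a,t_i)$ reaches or passes the right end of $I_i$ for every $a\in X\cap I_i$, and*

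$$\sum_i(t_i+1)\tau\le(1+3\epsilon)\,\mathrm{cost}(\mathbf G)+3k\tau+\epsilon\Lambda .$$

*In particular, some path has at most $k$ jumps and at most this price.*

PROOF. For a path with $k$ jumps, the terms $\beta$ in Lemma 7 sum to at most $k\tau/4+\epsilon\Lambda/4$. The extra $\tau$ in the price of each jump pays for the first term. This proves the first statement.

For the second, let $I_i'$ maximize $w$ among the subintervals of $I_i$. Let $t_i$ be the least element of $T$ with $t_i\tau\ge w(I_i')$, so that $t_i\tau\le(1+\epsilon)w(I_i')+\tau$. The $I_i'$ are disjoint and $\mathrm{cost}(I_i')\le\mathrm{cost}_{I_i}(\mathbf G)$, so Lemma 7 gives the bound on the sum. If a jump from $a\in I_i$ stopped at a point $b$ before the right end of $I_i$, then $[a,b^+)$ would be a subinterval of $I_i$ with $w>t_i\tau$. This is impossible. □

**LEMMA 9.** *In time $\tilde O(B^2/\epsilon^2)$ and space $\tilde O(B/\epsilon^2)$ we can find a $B$-bucket histogram of cost at most $\mathrm{cost}(\mathbf H^*)+O(\epsilon\Lambda)$.*

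PROOF. Take $X=\{0,\dots,N\}$. For $k\le B$ and $s\le2B/\epsilon$, put $R(0,s)=0$ and

$$R(k,s)=\max\Big\{R(k-1,s),\ \max_{t\in T,\ t<s}\mathrm{jump}\big(R(k-1,s-t-1),t\big)\Big\}.$$

The point $R(k,s)$ is reached by at most $k$ jumps of total price at most $s\tau$.

Apply Lemma 8(2) to $\mathbf H^*$. The resulting total price is at most $\mathrm{cost}(\mathbf H^*)+7\epsilon\Lambda\le2\Lambda$, so it lies in the range of the table. By induction on $k$, the point $R(k,\sum_{i\le k}(t_i+1))$ is at or beyond the right end of $I_k$. Output the path for the least $s$ with $R(B,s)=N$, and apply Lemma 8(1).

The table has $O(B^2/\epsilon)$ entries, each taking time $\tilde O(1/\epsilon)$. Each layer $k$ depends only on the previous one. To trace the path backwards in small space, compute the middle layer, trace the second half recursively, and then trace the first half. This stores $O(L)$ layers at a time and recomputes each layer $O(L)$ times. □

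### 4.3 Reconstruction in Time Nearly Linear in $B$

For large $B$ we first restrict the breakpoints to a small set.

**LEMMA 10.** *In time $\tilde O(B/\epsilon^2)$ we can find a set $X$ of size $O(B/\epsilon^2)$ such that some $B$-bucket histogram with breakpoints in $X$ has cost at most $\mathrm{cost}(\mathbf H^*)+O(\epsilon\Lambda)$.*

PROOF. Allow all breakpoints, and cut $[0,N)$ into *cells* by repeated jumps with $t=1$. When a jump does not move, make the next point a cell by itself. A singleton has cost zero, so every cell satisfies $\mathrm{cost}(J)\le(1+\epsilon)\tau+\beta(J)$.

Each cell except possibly the last has a *witness* with $w>\tau$, namely the cell itself or the cell extended by one point. The witnesses of alternate cells are disjoint, and $\mathbf H^*$ is constant on all but $B$ of them. If $k$ disjoint witnesses remain, Lemma 7 gives

$$k\tau\le2Z+k\tau/4+\epsilon Z/4,$$

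so $k\le3B/\epsilon$. Thus there are $O(B/\epsilon)$ cells. Divide each cell $J$ into $O(1/\epsilon)$ *parts*, each a singleton or of length at most $\epsilon|J|$. Let $X$ be the set of endpoints of the parts.

We modify $\mathbf H^*$ on the at most $B$ cells $J$ that have breakpoints in their interior. If $J$ has two or more, use the value $\mu_J$ on all of $J$. This does not increase the number of breakpoints, and it adds at most $\mathrm{cost}(J)$ to the cost.

Suppose instead that $J$ has one interior breakpoint, which is not in $X$. It lies inside a part $J'$ with $|J'|\le\epsilon|J|$. Of the two values of $\mathbf H^*$ on $J$, give all of $J'$ the one closer to $\mu_J$, say at distance $d$. This moves the breakpoint to an end of $J'$ and adds at most $2\,\mathrm{cost}(J)+2\epsilon|J|d^p$. Moreover,

$$|J|d^p\le2\,\mathrm{cost}_J(\mathbf H^*)+2\,\mathrm{cost}(J).$$

In both cases the increase is at most $6\,\mathrm{cost}(J)+4\epsilon\,\mathrm{cost}_J(\mathbf H^*)$. Over at most $B$ cells, this sums to $O(\epsilon\Lambda)$. □

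The next lemma interpolates between two histograms.

**LEMMA 11.** *Let $\mathbf G_1$ and $\mathbf G_2$ have $k_1\le B-2$ and $k_2>B-2$ buckets, and define $\theta$ by $(1-\theta)k_1+\theta k_2=B-2$. There is a list of $k_2-k_1$ histograms, each with at most $B$ buckets, whose average cost is*

$$(1-\theta)\,\mathrm{cost}(\mathbf G_1)+\theta\,\mathrm{cost}(\mathbf G_2).$$

*A member of the list with least estimate can be found in time $\tilde O(k_2)$.*

PROOF. Let $d=k_2-k_1$. Let $u(x)$ be the number of breakpoints of $\mathbf G_2$ in $[0,x)$ minus the number of those of $\mathbf G_1$. This function goes from $0$ to $d$ in steps of size at most one. Cut $[0,N)$ at the first points where $u$ equals $1,\dots,d-1$. In each of the $d$ resulting blocks, $\mathbf G_2$ has exactly one more breakpoint than $\mathbf G_1$.

For each window of $\theta d=B-2-k_1$ cyclically consecutive blocks, use $\mathbf G_2$ on the window and $\mathbf G_1$ elsewhere. There are at most two switching points, so the result has at most $k_1+\theta d+2=B$ buckets. Each block lies in a fraction $\theta$ of the windows, which gives the average cost. Each estimate is obtained from prefix sums over the buckets of $\mathbf G_1$ and $\mathbf G_2$, together with the estimates of $O(1)$ cut buckets. □

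**LEMMA 12.** *In time $\tilde O(B/\epsilon^4)$ and space $\tilde O(B/\epsilon^2)$ we can find a $B$-bucket histogram of cost at most $\mathrm{cost}(\mathbf H^*)+O(\epsilon\Lambda)$.*

PROOF. Use the set $X$ of Lemma 10. By Lemmas 8 and 10, there is a path $P^\circ$ with at most $B$ jumps and price $\pi\le\mathrm{cost}(\mathbf H^*)+O(\epsilon\Lambda)$.

For $\lambda\in\{0,\tau,\dots,B\tau\}$, where $B\tau=\epsilon\Lambda$, let $P_\lambda$ minimize the price plus $\lambda$ times the number of jumps. Let $k_\lambda$ be its number of jumps. Finding $P_\lambda$ is a shortest-path problem in an acyclic graph whose edges can be generated as needed. It takes time $\tilde O(|X||T|)=\tilde O(B/\epsilon^3)$ and space $\tilde O(|X|)$. Comparison with $P^\circ$ gives

$$\mathrm{price}(P_\lambda)\le\pi+\lambda(B-k_\lambda).\tag{5}$$

*Case 1: $k_0\le B$.* Output $P_0$, whose price is at most $\pi$.

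*Case 2: $k_0>B$ and $k_{\epsilon\Lambda}\le B-2$.* By bisection, find $\lambda$ with $k_\lambda>B-2\ge k_{\lambda+\tau}$. Apply Lemma 11 to $P_{\lambda+\tau}$ and $P_\lambda$. By (5),

$$(1-\theta)\,\mathrm{price}(P_{\lambda+\tau})+\theta\,\mathrm{price}(P_\lambda)\le\pi+2\lambda+B\tau\le\pi+3\epsilon\Lambda .$$

By Lemma 8(1), the average cost of the list is at most $\pi+O(\epsilon\Lambda)$. By Theorem 6, the member with least estimate satisfies a bound of the same form. Output it.

*Case 3: $k_0>B$ and $k_{\epsilon\Lambda}\ge B-1$.* Let $Q=P_{\epsilon\Lambda}$ and $\kappa=k_{\epsilon\Lambda}$. By (5), $\mathrm{price}(Q)=O(\Lambda)$ and $\kappa\le B+O(1/\epsilon)$. For a path $P$, let $k_P(x)$ count its jumps that end at or before $x$. We claim that

$$|k_{P^\circ}(x)-k_Q(x)|=O(1/\epsilon)\qquad\text{for all }x\in X.\tag{6}$$

Form a histogram from one of the two paths to the left of $x$ and the other to the right. It has cost $O(\Lambda)$, by Lemma 8(1), and some number $k'\le B+\kappa+1$ of buckets. Since $k'\tau=O(\Lambda)$, Lemma 8(2) gives a path with at most $k'$ jumps and price $O(\Lambda)$. The optimality of $Q$ then implies $\epsilon\Lambda\kappa\le O(\Lambda)+\epsilon\Lambda k'$, that is, $k'\ge\kappa-O(1/\epsilon)$.

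For the two ways of forming the histogram we have, respectively,

$$k'\le k_{P^\circ}(x)+1+\kappa-k_Q(x),\qquad k'\le k_Q(x)+1+B-k_{P^\circ}(x).$$

Together with $\kappa\ge B-1$, these prove (6).

Now run a dynamic program over the states $(x,k)$ with $x\in X$, $k\le B$ and $|k-k_Q(x)|\le C_3/\epsilon$, where $C_3$ is the absolute constant in (6). For each state it computes the least price of reaching $x$ in $k$ jumps through such states. By (6), it finds a path with at most $B$ jumps and price at most $\pi$. Output that path.

There are $O(|X|/\epsilon)$ states, each with $|T|$ transitions, so the time is $\tilde O(B/\epsilon^4)$. Each layer has at most $|X|$ states, and the path is traced as in Lemma 9.

In Cases 1 and 3, Lemma 8(1) converts the price into the required cost. □

### 4.4 Summary

**THEOREM 13.** *Fix $p\in[1,2]$. Let $\mathbf A$ be defined by a fixed stream of updates, each adding an integer to a point or an interval, with $|\mathbf A_i|\le M$ throughout. There is a randomized linear sketch of $\tilde O(B/\epsilon^2)$ bits, with update time $\tilde O(1)$, that with probability at least $3/4$ yields a $B$-bucket histogram $\mathbf H$ satisfying*

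$$\|\mathbf A-\mathbf H\|_p\le(1+\epsilon)\|\mathbf A-\mathbf H_{\rm opt}\|_p .$$

*Reconstruction takes time $\tilde O(B\epsilon^{-2}\min\{B,\epsilon^{-2}\})$ and space $\tilde O(B/\epsilon^2)$.*

PROOF. Maintain the halving sketch. On a query, try each of the $O(L)$ powers of two that could be $\Lambda$. For each, run the faster of Lemmas 9 and 12, abandoning any run that exceeds its time or space bound. Among the resulting histograms with at most $B$ buckets, let $\mathbf H$ have the least estimate. By Theorem 6,

$$\mathrm{cost}(\mathbf H)\le\mathrm{cost}(\mathbf H^*)+O(\epsilon Z).$$

If $\mathrm{est}(\mathbf H)<1/4$, round the values of $\mathbf H$ to the nearest integers. Output the result.

Let $\mathrm{OPT}=\|\mathbf A-\mathbf H_{\rm opt}\|_p$. If $\mathrm{OPT}=0$, then $Z=1$ and $\mathrm{cost}(\mathbf H)=O(\epsilon)$. The rounding takes place and returns $\mathbf A$ exactly.

If $\mathrm{OPT}>0$, every $B$-bucket histogram has a bucket containing two different integer entries, so its cost is at least $1/2$. Hence $\mathrm{OPT}\ge1/2$ and $Z\le2\,\mathrm{cost}(\mathbf H^*)$. Also $\mathrm{est}(\mathbf H)>1/4$, so there is no rounding. The values of $\mathbf H_{\rm opt}$ lie in $[-M,M]$, and moving them to $\Gamma$ changes its error by at most $\epsilon\le2\epsilon\,\mathrm{OPT}$. Therefore $\mathrm{cost}(\mathbf H)\le(1+O(\epsilon))\,\mathrm{OPT}^p$. Rescaling $\epsilon$ by a constant completes the proof. □

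To reduce the failure probability to $\delta$, keep $O(\log(1/\delta))$ independent sketches, collect their candidates, and use the median of their estimates in the final selection and the rounding test. If $N$ is not a power of two, pad $\mathbf A$ with zeros, give $\mathbf H^*$ one more bucket in Section 3, and estimate only intervals inside the original domain.

## 5. A MATCHING SPACE LOWER BOUND

Constants in this section may depend on $p$. We first build a string in which the best position for one breakpoint reveals a chosen bit. Alice holds $z\in\{\pm1\}^\ell$, with $\ell$ odd, and Bob holds an index $t\le\ell$. For a string $g$ of length $D$ and a height $h$, put

$$\psi(u)=\sum_{i\le u}|g_i|^p+\sum_{i>u}|g_i-h|^p\qquad(0\le u\le D).$$

**LEMMA 14.** *There are integers $D=O(\ell)$ and $h$, with $2\le h=O(\sqrt\ell)$, for which the following holds. Using public coins, Alice can form a string in $\{\pm1\}^D$ and Bob an integer string in $[-1,2h]^D$ whose sum $g$ has these properties.*

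1. *$\min\psi=O(\ell)$.*
2. *Bob has a rule for guessing $z_t$ from $u$ such that, with probability $0.99$, every $u$ that gives a wrong guess satisfies $\psi(u)\ge\min\psi+\Omega(\sqrt\ell)$.*

PROOF. First let $p=2$. Take $D=\ell$ and $h=2\lceil\sqrt\ell\,\rceil$. Alice's string is $z$. Bob's string is $0$ before position $t$, $h/2$ at $t$, and $h$ after $t$. Then $\psi(t)=O(\ell)$, and

$$\psi(u)-\psi(u-1)=2h(g_u-h/2).$$

This difference is nonpositive for $u<t$, nonnegative for $u>t$, and equal to $2hz_t$ for $u=t$. Bob guesses $+1$ exactly when $u<t$. A wrong guess costs at least $2h$.

Now let $p<2$. Take $h=4$ and $D=2R$, where $R=C\ell$ for a large constant $C$. The first property is immediate. For public uniform vectors $r^1,\dots,r^R\in\{\pm1\}^\ell$, let

$$x_i=\mathrm{sgn}\langle z,r^i\rangle,\qquad y_i=r^i_t.$$

The $i$-th pair of entries is $(x_i,-x_i)$ for Alice and $(4+y_i,y_i)$ for Bob.

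The pairs $(x_i,y_i)$ are independent and identically distributed, and their law is invariant under negating both coordinates. Also $\mathbb E[x_iy_i]=\alpha z_t$, where $\alpha\ge1/(2\sqrt\ell)$ is the probability that $\ell-1$ fair signs sum to zero. The change in $\psi$ across a pair is as follows.

| $(x_i,y_i)$ | change in $\psi$ |
|---|---|
| $(1,1)$ | $6^p-4^p-2^p$ |
| $(-1,-1)$ | $-4^p$ |
| $(1,-1)$ | $4^p+2^p-6^p$ |
| $(-1,1)$ | $4^p$ |

Its expectation is therefore $-\gamma\alpha z_t$, where $\gamma=(2\cdot4^p+2^p-6^p)/2$. We have $\gamma>0$, because $2(2/3)^p+3^{-p}$ is strictly decreasing in $p$ and equals 1 at $p=2$.

By Kolmogorov's maximal inequality, with probability $0.99$,

$$\psi(u)=\psi(0)-\gamma\alpha z_tu/2\pm O(\sqrt R)\qquad\text{for all }u.$$

For large $C$ the error term is at most $\gamma\alpha R/8$. Bob guesses $+1$ exactly when $u>R$. Comparing with $\psi(0)$ or $\psi(2R)$ shows that a wrong guess costs at least $\gamma\alpha R/4=\Omega(\sqrt\ell)$. □

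**THEOREM 15.** *For each $p\in[1,2]$ there is a constant $C$ such that the following holds whenever $B\ge2$, $\epsilon\le1/C$, $N\ge CB^2/\epsilon^6$ and $M\ge CB/\epsilon$. Any one-pass algorithm that outputs a $(1+\epsilon)$-approximate $B$-bucket histogram under $\ell_p$, with probability $2/3$, uses $\Omega(B/\epsilon^2)$ bits. This is true even if all updates are positive.*

PROOF. Choose an odd $\ell=\Theta(1/\epsilon^2)$ such that $\epsilon\sqrt\ell$ is at most a small constant. Give Alice independent uniform strings $z^1,\dots,z^{B-1}$, and give Bob independent uniform indices $t_1,\dots,t_{B-1}$. Apply Lemma 14 to each pair to obtain $g^b$ and $\psi_b$. Let $U=O(B\ell)$ be an upper bound on $\sum_b\min\psi_b$, and let $\delta=c/\ell$ for a small constant $c$.

The signal is a staircase of $B$ plateaus. Plateau $b$, for $0\le b<B$, has height $bh$ and length at least $2U/\delta^2=O(B\ell^3)$. Between plateaus $b-1$ and $b$ we place $g^b$, raised by $(b-1)h$. This takes $O(B^2\ell^3)$ positions, and the last plateau fills the rest. The entries are $O(B/\epsilon)$.

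Alice feeds her strings to the algorithm and sends its memory to Bob, who supplies the remainder of the signal. If each player adds 1 to every coordinate, no negative update is needed, and the problem is only translated.

The optimal cost is at most $\sum_b\min\psi_b$. A correct output $\mathbf H$ therefore has cost at most $\sum_b\min\psi_b+3\epsilon U\le2U$. Hence each plateau $b$ contains a point where $\mathbf H$ is within $\delta$ of $bh$. These $B$ points lie in different buckets, so they account for all the buckets. It follows that $g^b$ is split at some position $u_b\in[0,D]$ between buckets $b-1$ and $b$, whose values are within $\delta$ of $(b-1)h$ and $bh$.

The cost of $\mathbf H$ on $g^b$ is thus at least $\psi_b(u_b)-O(Dh\delta)$. Summing over $b$,

$$\sum_b\big(\psi_b(u_b)-\min\psi_b\big)\le3\epsilon U+O(BDh\delta).$$

By the choices of $\ell$ and $c$, the right side is an arbitrarily small constant times $(B-1)\sqrt\ell$.

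Bob reads each $u_b$ from $\mathbf H$ and guesses $z^b_{t_b}$. When $\mathbf H$ is correct, at most $(B-1)/100$ indices $b$ satisfy the event of Lemma 14(2) and still give a wrong guess. For a random $b$, his error probability is therefore at most $1/3+0.01+0.01<0.4$.

Alice's message does not depend on Bob's indices, and her $(B-1)\ell$ bits are independent. By Fano's inequality and the concavity of the binary entropy $H_2$, the message has at least

$$(1-H_2(0.4))(B-1)\ell=\Omega(B/\epsilon^2)$$

bits. □

The assumption $B\ge2$ cannot be dropped for $p=2$, since the best single bucket is then given by the mean.
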